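# Approximate Maximum All-pairs Dot-product (MAD) Search Is as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAD problem asks for the entry of largest magnitude in a matrix product $A^TB$. Sampling methods try to find this entry without forming the product. We determine how much any method can save on signed, high-dimensional data. For $n\times n$ inputs and randomized algorithms in real arithmetic, finding an entry within a factor $n^\gamma$ of the largest has complexity exponent exactly $\max\{2,\omega(1-\gamma,1,1-\gamma)\}$, where $\omega(\cdot,\cdot,\cdot)$ is the exponent of rectangular matrix multiplication. In particular, approximating one entry within any constant factor is as hard as computing all of them. Sampling a pair with probability proportional to the $p$th power of its dot product has the same exponent, with $\gamma=2/p$. For maximum inner product search over $n$ vectors in dimension $d\ge n$, we prove that $\tilde\Omega(nd/\kappa^2)$ operations per query are needed for a $\kappa$-approximation, even with unlimited preprocessing and storage. This matches the known upper bound. No hardness conjecture is used.

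## I. Introduction

Many tasks in recommendation, link prediction and similarity search need only the largest few of a huge number of dot products. Let $A\in\mathbb R^{d\times m}$ and $B\in\mathbb R^{d\times n}$ hold the vectors as columns, and let $C=A^TB$. Ballard, Kolda, Pinar and Seshadhri [1] formulated the search for the top entries of $C$ as the MAD problem. Their diamond sampler accumulates on each pair a score whose mean is proportional to $c_{ij}^2$, improving on the first power used by Cohen and Lewis [2].

That work raises two questions. Can the top entry always be found faster than the whole product? How far can the power be pushed beyond the square? We study the following forms of these questions.

**Defn. 1 ($\kappa$-MAD).** Given $A$ and $B$, return with probability at least $2/3$ a pair $(i,j)$ with $|c_{ij}|\ge \|C\|_\infty/\kappa$.

**Defn. 2 ($p$-sampling).** Given $A$ and $B$ with $C\neq0$, return a pair whose distribution is within total variation distance $1/4$ of $\Pr(i,j)=|c_{ij}|^p/\|C\|_p^p$.

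The case $m=1$ of $\kappa$-MAD, with $B$ known in advance, is maximum inner product search (MIPS).

### A. Limits of previous art

The concentration bounds in [1] assume nonnegative inputs. For signed inputs, worst-case guarantees come from linear sketches of $C$. Examples are Pagh's compressed multiplication [3], its recent improvement by Bringmann, Fischer and Nakos [4], and the MIPS structure of Ahle, Pagh, Razenshteyn and Silvestri [5]. For a constant approximation factor, none of these gives a polynomial saving over exhaustive computation in the worst case.

Known lower bounds do not explain this. Reductions from the Strong Exponential Time Hypothesis [5], [6], [7] give bounds of at most $mn$. Woodruff and Zhang [8] show that approximating $\|C\|_\infty$ within $\kappa$ takes $\tilde\Theta(n^2/\kappa^2)$ bits of communication. For $n\times n$ inputs, neither bound exceeds the time needed to read the data.

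The closest results are algebraic. Extracting a matrix product from the tests of a decision tree goes back to Lickteig [9], and Andrews [10] uses a related argument for determinantal ideals. X. Chen [11] recently showed that deterministic verification of real matrix products has exponent $\omega$. This makes *deterministic* $\kappa$-MAD as hard as multiplication for every $\kappa$. It gives no bound for sampling or sketching, since Freivalds' randomized test verifies a product in $O(n^2)$ operations.

### B. The lifting approach

We hide a small matrix $\varepsilon E$ behind a large cancellation, so that $C=\varepsilon E$. Here $E$ is Gaussian noise, possibly with one spike of height $\mu$. A linear sketch of $E\in\mathbb R^N$ needs about $N/\mu^2$ measurements to notice the spike, even if it is adaptive [12]. We transfer this bound to arbitrary algorithms in three steps.

1. As $\varepsilon\to0$, the tests of the algorithm become functions of $E$ alone. We show that one combination of them has a Hessian of rank at least $N/\mu^2$. Otherwise a volume-preserving map inserts the spike without changing any test.
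2. Differentiating the algorithm turns this Hessian into a way of computing $N/\mu^2$ independent linear forms in the entries of a matrix product.
3. Any $r$ such forms are at least as hard as a rectangular block of about $r$ entries.

### C. Our contributions

**The complexity of MAD.** For $m=n$ and $d=n^\delta\ge n$, the exponent of $n^\gamma$-MAD is exactly

$$\max\{1+\delta,\ \omega(1-\gamma,\delta,1-\gamma)\}$$

(Theorem 9). The lower bound is the main result. The matching algorithm uses standard sketching ideas.

**Beyond the square.** The exponent of $p$-sampling is the same expression with $\gamma=2/p$. Thus every fixed power can be sampled from an $n\times n$ product in $n^{2+o(1)}$ operations if and only if $\omega=2$.

**Special inputs.** We extend the lower bound to exact search on nonnegative inputs, to Gram matrices, and to every fixed sparsity pattern (Section V).

**Application to MIPS.** We prove a lower bound on query time that is nearly optimal for $d\ge n$ and does not depend on the value of $\omega$ (Theorem 13).

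These are theorems about exact real arithmetic without rounding instructions. They are not word-RAM lower bounds, and the hard inputs have extreme cancellation. The model makes this unavoidable: on inputs of low precision, a computation tree can read the bits and look up the answer.

## II. Preliminaries and notation

Matrix norms are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\tilde O,\tilde\Omega$ hide logarithmic factors. We identify matrices with vectors when convenient. The vector $G\in\mathbb R^N$ is standard Gaussian. We put $L=\sqrt{2\ln(200N)}$, so that $\Pr[\|G\|_\infty>L]\le0.01$.

**Algorithms.** An algebraic computation tree [13] is a finite tree of instructions. An instruction applies $+,-,\times,\div$ or $\sqrt{\ }$ to inputs, real constants or earlier results, or it branches three ways on the sign of a value. Leaves carry outputs, and an illegal operation counts as failure.

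A randomized algorithm of cost $T$ is a random tree of depth at most $T$, whose output is jointly measurable in the coins and the input. This covers real-RAM programs without rounding instructions.

For $a>0$ we have $1/a=(a^{-1/2})^2$ and $\sqrt a=a\cdot a^{-1/2}$. At a constant factor in cost, we may therefore assume that the only operations are $+,-,\times$ and $a\mapsto|a|^{-1/2}$. We may also assume that the last is applied only to values already tested and found nonzero. A straight-line program in these operations is *regular* at a point if all arguments of $|\cdot|^{-1/2}$ are nonzero there.

**Matrix multiplication.** Let $\langle m,d,n\rangle$ be the bilinear map $(x,y)\mapsto x^Ty$ on $d\times m$ and $d\times n$ matrices, and let $\mathrm{MM}(m,d,n)$ be its arithmetic cost. The exponent $\omega(a,b,c)$ is defined by $\mathrm{MM}(n^a,n^b,n^c)=n^{\omega(a,b,c)+o(1)}$, and $\omega=\omega(1,1,1)$. The border rank $\underline R$ of a tensor is the least $R$ such that it is a limit of complex tensors of rank at most $R$. We use these standard facts [14], [15].

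- **(F1)** Border rank is subadditive, is submultiplicative under tensor products, and does not increase under linear maps of inputs or outputs. The condition $\underline R\le R$ is Zariski closed.
- **(F2)** The function $\omega(a,b,c)$ is continuous, monotone, symmetric, homogeneous and convex. When the dimensions are integers, $\underline R\langle n^a,n^b,n^c\rangle\ge n^{\omega(a,b,c)}$.
- **(F3)** If a polynomial $f(\xi,\eta,\zeta)$ is computed with $M$ multiplications, linear operations being free, then the tensor $\partial_\xi\partial_\eta\partial_\zeta f(0)$ has rank at most $6M$.

For (F3), the Baur–Strassen theorem [16] computes $\nabla_\zeta f$ with $3M$ multiplications. Each multiplication contributes at most two rank-one terms to the part that is bilinear in $\xi$ and $\eta$.

## III. Block sketching

We begin with the upper bounds. Adding vectors in groups before a fast matrix product follows Valiant [17]. The estimators are those of [3], [5], and the exponential scaling is a form of precision sampling [18].

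### A. The largest entry

**Lemma 1.** *Let $m'\le m$ and $n'\le n$ satisfy $m'n'\ge36mn/\kappa^2$. Then $\kappa$-MAD can be solved, with high probability, in $\tilde O((m+n)d+\mathrm{MM}(m',d,n'))$ operations.*

*Proof.* Split the columns of $A$ into $m'$ nearly equal groups and those of $B$ into $n'$. This cuts $C$ into blocks of at most $b=4mn/(m'n')$ entries.

Add the vectors of each group with random signs, and multiply the two resulting matrices. For each block $M$ this gives $Z=s^TMt$, where $s,t$ are random sign vectors. We have $\mathbb EZ^2=\|M\|^2$ and $\mathbb EZ^4\le9\|M\|^4$. A median of means over $O(\log mn)$ repetitions therefore estimates every $\|M\|^2$ within a factor $1\pm\frac12$.

Choose the block with the largest estimate. Estimate its row norms in the same way, choose the best row, and compute that row exactly. Each of the two choices loses at most a factor $3$ in squared norm. The largest entry of the row thus has square at least $\|C\|_\infty^2/(9b)\ge\|C\|_\infty^2/\kappa^2$. ∎

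### B. Higher powers

**Lemma 2.** *Fix an integer $p\ge2$, and let $m=n\le d$ and $b=\lceil n^{1-2/p}\rceil$. Then $p$-sampling can be done in $\tilde O(nd+\mathrm{MM}(b,d,b))$ operations.*

*Proof.* Draw independent standard exponentials $\lambda_i,\lambda_j'$. Scale the input vectors so that the product has entries $\tilde c_{ij}=c_{ij}(\lambda_i\lambda'_j)^{-1/p}$. Let $R_i=\sum_j|c_{ij}|^p$. The row $i^*$ that maximizes $R_i/\lambda_i$ is distributed proportionally to $R_i$. It suffices to find this row, compute it, and sample within it.

Fix a small constant $\nu>0$. A minimum of independent exponentials is exponential. Using this twice shows that, with probability at least $1-2\nu$, row $i^*$ has an entry with $|\tilde c_{i^*j}|^p\ge\|C\|_p^p/\ln^2(1/\nu)$.

With probability at least $1-2\nu$, all the exponentials exceed $\nu/n$. Also $\mathbb E[\lambda^{-1};\lambda>\nu/n]=O(\log n)$. Markov's inequality now gives $\|\tilde C\|_p^p=O(\log^2n)\|C\|_p^p$ with probability at least $1-3\nu$. So, except with probability $5\nu$, row $i^*$ contains an entry of magnitude at least $3\beta\|\tilde C\|_p$, for a known $\beta=\Omega(1/\log n)$.

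Hash the scaled columns of each input into $b'=\lceil30b/\beta^2\rceil$ buckets with random signs, and multiply. The signed bucket containing $(i,j)$ is an unbiased estimate of $\tilde c_{ij}$. By Hölder's inequality, its variance is at most

$$\frac{\|\tilde C\|^2}{b'^2}+\frac{\|\tilde c_{i*}\|^2+\|\tilde c_{*j}\|^2}{b'}\le\frac{3b}{b'}\|\tilde C\|_p^2\le\frac{\beta^2}{10}\|\tilde C\|_p^2 .$$

Medians of $O(\log n)$ repetitions estimate all entries within $\beta\|\tilde C\|_p$. At most $\beta^{-p}$ estimates reach $2\beta\|\tilde C\|_p$ in magnitude, and one of them lies in row $i^*$. Compute the rows of $C$ that contain the $\lceil\beta^{-p}\rceil$ largest estimates, and select the one maximizing $R_i/\lambda_i$. The total variation error is $5\nu+o(1)$. ∎

## IV. Analysis of arbitrary algorithms

We first study the regions on which a sequence of tests has fixed outcomes. We then connect these regions to algorithms, and algorithms to matrix products.

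### A. Cells and Gaussian shifts

A *tower* on $\mathbb R^N$ is a sequence of functions

$$\phi_l(E)=P_l\big(E,|\phi_1(E)|^{-1/2},\dots,|\phi_{l-1}(E)|^{-1/2}\big),\qquad l=1,\dots,s,$$

where the $P_l$ are real polynomials. Its domain is the open set on which the $\phi_l$ are successively defined and nonzero. A *cell* is a connected component of the domain.

On a cell, each $\phi_l$ is analytic and has constant sign. Its partial derivatives of all orders are again polynomials in $E$ and the $|\phi_j|^{-1/2}$.

The next lemma builds on classical facts about degenerate Hessians. Flatness of the gradient fibers is as in Hartman and Nirenberg [19], and the Jacobian argument is in the spirit of Gordan and Noether's quasi-translations [20].

**Lemma 3.** *Let $S$ be a cell. There are a function $F=\sum_l(\alpha_l\phi_l+\beta_l\phi_l^2)$ and an open set $U$ of full measure in $S$ with the following property. Let $Q(E)$ be the orthogonal projection onto the range of $H(E)=\nabla^2F(E)$. For every $v\in\mathbb R^N$, the map*

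$$\Phi(E)=E+v-Q(E)v$$

*is smooth on $U$, sends $U$ into $S$, has Jacobian determinant $1$, and is injective on an open subset of full measure.*

*Proof.* **Choice of $F$.** Choose the coefficients to maximize the largest rank that $H$ attains on $S$. Let $U$ be the set where this rank is attained. It is open, and it has full measure because $H$ is analytic and $S$ is connected. Write $K(E)=\ker H(E)$.

For $E\in U$ we claim that $\nabla\phi_l(E)\perp K(E)$ for all $l$. Adding $(\phi_l-\phi_l(E))^2$ to $F$ keeps it in the allowed family, up to a constant. This adds $2\nabla\phi_l\nabla\phi_l^T$ to $H(E)$. If $\nabla\phi_l(E)$ were outside the range of the symmetric matrix $H(E)$, the rank would increase.

**The fibers are whole flats.** Fix $E\in U$ and apply the constant rank theorem to $\nabla F$. Near $E$, the image is a manifold $Y$. The fiber through $E$ is a connected manifold $M$ with tangent space $K(E')$ at each $E'\in M$.

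The range of $H(E')$ is the tangent space of $Y$ at $\nabla F(E)$, which does not depend on $E'\in M$. By symmetry of $H$, we get $K(E')=K(E)$. Hence $M$ is an open piece of the affine space $\mathcal L=E+K(E)$. By the claim, every $\phi_l$ is constant on $M$.

Suppose $\phi_1,\dots,\phi_{l-1}$ are nonzero constants on all of $\mathcal L$. Then $\phi_l$ is a polynomial on $\mathcal L$. It is constant on $M$, so it is constant on $\mathcal L$. By induction, $\mathcal L\subseteq S$, and both $\nabla F$ and $H$ restrict to polynomials on $\mathcal L$. In particular, $\nabla F$ is constant on $\mathcal L$. So $K(E)\subseteq K(E')$ for all $E'\in\mathcal L$, with equality when $E'\in U$.

**The Jacobian.** Put $V(E)=v-Q(E)v\in K(E)$. We have shown that $\Phi(E)\in S$, that $V$ is constant on $\mathcal L\cap U$, and that $\nabla F(E+tV(E))=\nabla F(E)$ for all real $t$. Differentiating in $E$ gives

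$$H(E+tV(E))\,\big(I+t\,DV(E)\big)=H(E).$$

For fixed $E$, both factors on the left are polynomials in $t$. The identity therefore extends to complex $t$.

Suppose $(I+t\,DV(E))h=0$ for some complex $t$ and $h$. Then $H(E)h=0$, so the real and imaginary parts of $h$ lie in $K(E)$. Since $V$ is constant along $K(E)$, we have $DV(E)h=0$, and so $h=0$. The polynomial $\det(I+t\,DV(E))$ has no complex root, so it is identically $1$.

**Injectivity.** The map $\Phi$ is a local diffeomorphism, so $U\cap\Phi^{-1}(U)$ has full measure. On this set $E=\Phi(E)-V(\Phi(E))$. ∎

**Lemma 4.** *Suppose countably many disjoint cells, possibly of different towers, cover almost all of $\mathbb R^N$. Define $Q$ on each cell by Lemma 3. If $g:\mathbb R^N\to\{0,1\}$ is constant on each cell, then for every $v$,*

$$|\mathbb E\,g(G+v)-\mathbb E\,g(G)|\le\tfrac12\big(\mathbb E\|Q(G)v\|^2\big)^{1/2}.$$

*Proof.* Glue together the maps $\Phi$ of the cells. Each cell is sent into itself. So the glued map is injective on a set of full measure, has Jacobian $1$, and satisfies $g(\Phi(G))=g(G)$ almost surely.

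If $\psi$ is the Gaussian density, then $\Phi(G)$ has density $\psi(E)$ at the point $\Phi(E)$. Its relative entropy with respect to $G+v$ is therefore

$$\mathbb E\ln\frac{\psi(G)}{\psi(G-Q(G)v)}=\tfrac12\,\mathbb E\|Q(G)v\|^2-\mathbb E\langle G,Q(G)v\rangle .$$

This is nonnegative for every $v$, and $Q$ does not depend on $v$. The first term is quadratic in $v$ and the second is linear, so the second vanishes. Pinsker's inequality completes the proof. ∎

### B. Lifting

Let $\iota(u,w)$ be a polynomial map that builds an input from parameters $u$ and a vector $w\in\mathbb R^N$. Let $v\in\mathbb R^N$ be a random vector with finite support, independent of $G$.

A *detector* is a randomized algorithm that receives $\iota(u,\varepsilon E)$ and the number $\varepsilon$, and accepts or rejects. We require that, for some $\varepsilon_0>0$, all $\varepsilon\in(0,\varepsilon_0)$ and all $u$ in the open unit cube, its acceptance probability for $E=G+v$ exceeds that for $E=G$ by at least $1/2$.

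**Lemma 5.** *Suppose there is a detector of cost $T$. Then there are an even integer $q$, a point $(u_0,E_0)$, and a function $\hat F(u,E,\sigma)$ analytic near $(u_0,E_0,0)$, such that:*

*(a) The projection $Q$ onto the range of $H=\nabla_E^2\hat F(u_0,E_0,0)$ satisfies $\mathbb E\|Qv\|^2\ge1$.*

*(b) For every small $\sigma>0$ there is a straight-line program $f_\sigma$ with $O(T)$ instructions. For all $(u,E)$ in a fixed neighborhood of $(u_0,E_0)$, it is regular at $\iota(u,\sigma^qE)$ and has value $\hat F(u,E,\sigma)$ there.*

*Proof.* Put the trees in the normal form of Section II, with depth at most $T'=O(T)$. Set $q=2^{T'+1}$ and $\varepsilon=\sigma^q$.

**The limit of one tree.** We descend a fixed tree, keeping a tower in the variables $(u,E)$ and a cell $S$ of it. We maintain three invariants.

- Each point of $S$ has a neighborhood on which the computation reaches the current node for all small $\sigma>0$.
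- Each value computed so far is a Laurent series $\sum_{k\ge k_0}c_k(u,E)\sigma^k$. After multiplication by $\sigma^{-k_0}$, it is analytic near every point of $S\times\{0\}$. Each $c_k$ is a polynomial in $u$, $E$ and the $|\phi_l|^{-1/2}$.
- After $i$ uses of $|\cdot|^{-1/2}$, all exponents $k$ are multiples of $q/2^i$.

These hold at the root with the empty tower, and $+,-,\times$ preserve them.

At a test, take the zero branch if all coefficients of the tested value vanish identically on $S$. Otherwise let $\phi$ be the first coefficient that does not, and append it to the tower. Its zero set in $S$ is null. Continue separately in each connected component of the rest of $S$. Such a component is a cell of the longer tower, and the sign of $\phi$ on it selects the branch.

A value found to be nonzero has the form $\sigma^k\phi\,(1+h)$ with $h=O(\sigma)$. The coefficients of $h$ have the required form because $1/\phi=\pm(|\phi|^{-1/2})^2$. Applying $|\cdot|^{-1/2}$ gives $\sigma^{-k/2}|\phi|^{-1/2}(1+h)^{-1/2}$, which preserves the invariants.

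At the leaves we obtain countably many disjoint cells that cover almost every $(u,E)$. As $\varepsilon\to0$, the output converges to a function $g(u,E)\in\{0,1\}$ that is constant on each cell.

**Fixing the coins.** Draw the tree at random and $u$ uniformly from the cube. Let $\varepsilon\to0$ along a sequence. By bounded convergence and Fubini's theorem, there are a tree and a point $u_0$ such that the cells cover almost every point of the slice $u=u_0$, and

$$\mathbb E\,g(u_0,G+v)-\mathbb E\,g(u_0,G)\ge\tfrac12 .$$

The connected components of the sliced cells are cells of the towers $\phi_l(u_0,\cdot)$. Lemma 4 and Jensen's inequality give $\mathbb E_G\mathbb E_v\|Q(G)v\|^2\ge1$. So some point $E_0$, in one of the sets $U$ of Lemma 3, has $\mathbb E_v\|Q(E_0)v\|^2\ge1$.

Let $f_l=\sigma^{k_l}(\phi_l+O(\sigma))$ be the nonzero tested values on the path of $(u_0,E_0)$. With the coefficients from Lemma 3, define

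$$\hat F=\sum_l\big(\alpha_l\,\sigma^{-k_l}f_l+\beta_l\,\sigma^{-2k_l}f_l^2\big).$$

Then $\hat F(u_0,\cdot,0)=F$, which proves (a). For fixed $\sigma$, the number $\varepsilon$ and the powers of $\sigma$ are constants. The path, followed by $O(T)$ more instructions, is the program in (b). ∎

### C. From Hessians to matrix products

**Lemma 6.** *In the setting of Lemma 5, let $u^\theta$ and $E^\theta$ be polynomial maps in $\theta$ and vector variables $\xi,\eta,\zeta$. Assume that:*

- *$u^0=u_0$ and $E^0=E_0+\zeta+\mathcal B(\xi,\eta)$, where $\mathcal B$ is a homogeneous quadratic map;*
- *for each fixed $\theta$, the input $\iota(u^\theta,\theta^2E^\theta)$ is affine in $(\xi,\eta,\zeta)$.*

*If $\mathcal B_{11}$ is the part of $\mathcal B$ that is bilinear in $\xi$ and $\eta$, then $\underline R(H\circ\mathcal B_{11})=O(T)$.*

*Proof.* Put $\theta=\sigma^{q/2}$ and $h_\sigma(\xi,\eta,\zeta)=\hat F(u^\theta,E^\theta,\sigma)$. This function is jointly analytic in $(\xi,\eta,\zeta,\sigma)$ near the origin.

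For small $\sigma>0$, it equals $f_\sigma$ composed with an affine map. Replace each instruction $|a|^{-1/2}$ by its cubic Taylor polynomial around the value that $a$ takes at the origin. The result is a polynomial computed with $O(T)$ multiplications. Its derivatives of order at most three at the origin agree with those of $h_\sigma$. By (F3), the tensor $\partial_\xi\partial_\eta\partial_\zeta h_\sigma(0)$ has rank $O(T)$.

As $\sigma\to0$, this tensor converges to the corresponding tensor of $h_0=\hat F(u_0,E_0+\zeta+\mathcal B(\xi,\eta),0)$. By Taylor expansion, that tensor is $\langle\zeta,H\mathcal B_{11}(\xi,\eta)\rangle$. ∎

The next lemma replaces arbitrary linear forms by a block of entries. Using Borel-fixed subspaces to bound border rank is a technique of Landsberg and Michałek [21].

**Lemma 7.** *Let $\Lambda$ be a linear map of rank $r\ge1$ on $m\times n$ matrices. There are $m'\le m$ and $n'\le n$ with*

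$$m'n'\ge\frac r{1+\ln m}\qquad\text{and}\qquad\underline R\langle m',d,n'\rangle\le\underline R(\Lambda\circ\langle m,d,n\rangle).$$

*Proof.* Call the last quantity $R$. Consider the $r$-dimensional complex spaces of linear forms in a matrix $c$ whose composition with $\langle m,d,n\rangle$ has border rank at most $R$. By (F1), they form a nonempty closed subvariety of a Grassmannian. It is invariant under $c\mapsto g^Tch$ for invertible $g,h$, because this map is induced by $x\mapsto xg$ and $y\mapsto yh$.

Borel's fixed point theorem states that a connected solvable algebraic group acting on a nonempty projective variety has a fixed point. So some such space $W$ is invariant under all upper triangular $g,h$.

The forms $c_{ij}$ are eigenvectors of the diagonal pairs $(g,h)$, with distinct characters. Hence $W$ is spanned by $r$ of them. By triangular invariance, $c_{ij}\in W$ implies $c_{i'j'}\in W$ for all $i'\le i$ and $j'\le j$.

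Let $\ell_i$ be the number of these forms in row $i$. Then $W$ contains the top-left $i\times\ell_i$ block. Finally, $r=\sum_i\ell_i\le(1+\ln m)\max_i i\ell_i$. ∎

### D. The main bounds

**Theorem 8.** *Let $2\le m\le d$ and $\kappa\ge1$. If $\kappa$-MAD has a randomized algorithm of cost $T$, then there are $m'\le m$ and $n'\le n$ with*

$$m'n'=\Omega\Big(\frac{mn}{\kappa^2\log^2(mn)}\Big)\qquad\text{and}\qquad\underline R\langle m',d,n'\rangle=O(T+d).$$

*For $p$-sampling with fixed real $p\ge2$, the same holds with $m'n'=\Omega((mn)^{1-2/p}/\log m)$.*

*Proof.* Let $k=\lfloor m/2\rfloor$ and $N=kn$. For $u=(x,y)$, with $x\in\mathbb R^{(d-k)\times k}$ and $y\in\mathbb R^{(d-k)\times n}$, and for $w\in\mathbb R^{k\times n}$, define $\iota(u,w)$ by

$$A=\begin{pmatrix}x&0\\ I_k&0\end{pmatrix},\qquad B=\begin{pmatrix}y\\ w-x^Ty\end{pmatrix}.\tag{1}$$

The first $k$ rows of $C$ equal $w$, and the other rows are zero. Let $v$ have the value $\mu$ in one uniformly random position and zeros elsewhere.

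The detector runs the algorithm and computes the returned dot product in $O(d)$ operations. It accepts if the magnitude exceeds $\tau\varepsilon$. We choose $\tau$ and $\mu$ as follows.

- For $\kappa$-MAD, take $\tau=L$ and $\mu=3\kappa L$. Suppose $\|G\|_\infty\le\tau$. Then $\|G+v\|_\infty\ge2\kappa L$, so a correct answer is accepted.
- For $p$-sampling, take $\tau=(100\,\mathbb E\|G\|_p^p)^{1/p}=O(N^{1/p})$ and $\mu=5\tau$. Suppose $\|G\|_p\le\tau$. Then the spike has magnitude at least $4\tau$, and it is returned with probability at least $16/17-1/4>2/3$.

In both cases the supposition holds with probability at least $0.99$, and under it the detector rejects $E=G$. The acceptance probabilities are therefore at least $0.66$ with the spike and at most $0.01$ without it.

Lemma 5 applies with cost $O(T+d)$. Since $\mathbb E\|Qv\|^2=\mu^2\operatorname{rank}(H)/N$, we obtain $\operatorname{rank}H\ge N/\mu^2$.

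Now substitute $u^\theta=(x_0+\theta\xi,\ y_0+\theta\eta)$ and $E^\theta=E_0+\zeta+\xi^T\eta$. The lower block of $B$ becomes

$$\theta^2(E_0+\zeta)-x_0^Ty_0-\theta(\xi^Ty_0+x_0^T\eta),$$

which is affine in $(\xi,\eta,\zeta)$. Lemma 6 gives $\underline R(H\circ\langle k,d-k,n\rangle)=O(T+d)$. Apply Lemma 7. Raising the inner dimension from $d-k\ge d/2$ to $d$ at most doubles the border rank. ∎

**Theorem 9.** *Fix $\delta\ge1$ and $0\le\gamma\le1$. Let $m=n$, $d=\lceil n^\delta\rceil$ and $1\le\kappa=n^{\gamma+o(1)}$. The least cost of a randomized algorithm for $\kappa$-MAD is*

$$n^{\max\{1+\delta,\ \omega(1-\gamma,\,\delta,\,1-\gamma)\}+o(1)}.$$

*For every fixed integer $p\ge2$, the least cost of $p$-sampling is the same with $\gamma=2/p$.*

*Proof.* The upper bounds follow from Lemma 2 and from Lemma 1 with $m'=n'=\lceil6n/\kappa\rceil$. If $\kappa<6$, compute $C$ instead.

For the lower bound, first let $A$ be all ones and let $B$ have one nonzero entry at a random position. A tree of depth $T$ reads at most $2T$ entries on the path it follows for $B=0$. It names the correct column with probability at most $2T/(nd)+1/n$. Hence $T=\Omega(nd)$.

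Theorem 8 now gives $\underline R\langle m',d,n'\rangle=O(T)$ with $m'n'\ge n^{2-2\gamma-o(1)}$. Tensoring with the transposed product and using (F1) and (F2), we get

$$O(T^2)\ \ge\ \underline R\langle m'n',d^2,m'n'\rangle\ \ge\ n^{2\omega(1-\gamma,\,\delta,\,1-\gamma)-o(1)}. \qquad ∎$$

To interpret the theorem, take $d=n$. Every approximation factor $n^{o(1)}$ has exponent $\omega$. In general, (F2) gives

$$\omega\,(1-2\gamma/3)\ \le\ \omega(1-\gamma,1,1-\gamma)\ \le\ (1-\gamma)\,\omega+\gamma .$$

If $\omega>2$, every power $p>4\omega/(3\omega-6)$ therefore has exponent above $2$. In the other direction, the recently announced bound $\omega\le9/4$ [22] gives cost $n^{2+o(1)}$ for $\kappa=n^{1/5}$ and for all integers $2\le p\le10$.

The lower bound also covers estimating the value $\|C\|_\infty$, since the detector can test the estimate directly. It covers ranked top-$t$ lists too, since their first item solves $\kappa$-MAD.

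## V. Special inputs

### A. Nonnegative inputs

For nonnegative $n\times n$ inputs, the largest entry carries at least a $1/n^2$ share of $\|C\|_1$. The wedge sampler of [2] therefore achieves any constant factor $\kappa>1$ in $\tilde O(n^2)$ operations. Signs are thus essential in Theorem 9. They are not needed for the hardness of exact search.

**Theorem 10.** *Exact MAD on nonnegative $n\times n$ inputs has randomized complexity $n^{\omega+o(1)}$.*

*Proof.* Add the constant $d=n$ to each entry of the lower block of $B$ in (1). The first $k$ rows of $C$ now have entries $d+w_{ij}$.

Take $\mu=3L$ and $\varepsilon<1/L$. For $u$ in the unit cube, the entries of $x^Ty$ are below $d-1$. So the input is nonnegative whenever $\|G\|_\infty\le L$. The detector accepts if the returned entry exceeds $d+L\varepsilon$. The rest of the proofs of Theorems 8 and 9 is unchanged. ∎

### B. Equal inputs

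For $B=A$, the natural problem is to search among pairs of distinct vectors.

**Theorem 11.** *The bound of Theorem 9 for $\kappa$-MAD also holds when $B=A$ and only pairs $i\ne j$ are considered.*

*Proof.* For the upper bound, split the columns according to each bit of their index. Solve the $O(\log n)$ resulting two-set instances and return the best pair.

The bound $T=\Omega(nd)$ follows as before, by treating half of the columns as $A$ and half as $B$. Make the first half zero except for one all-ones column.

For the other term, use $k=2\lfloor n/8\rfloor$ nonzero columns, forming the matrix $\binom{x}{I+z}$. Here $x\in\mathbb R^{(d-k)\times k}$ and $z$ is strictly upper triangular. For $i<j$, the dot products are

$$w_{ij}=x_{*i}\cdot x_{*j}+z_{ij}+\sum_{l<i}z_{li}z_{lj}.$$

These equations determine $z$, row by row, as a polynomial in $(x,w)$. This defines $\iota(x,w)$.

Use the detector of Theorem 8, placing the spike uniformly in the block $i\le k/2<j$. Let $\Pi$ be the projection onto this block. Lemma 5 gives

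$$\operatorname{rank}(H\Pi)\ge\operatorname{tr}(Q\Pi)\ge(k/2)^2/\mu^2 .$$

Let $z_0$ correspond to $(x_0,0)$, and let $M$ be the invertible derivative $\partial w/\partial z$ there. Let $P$ have $d-2k\ge d/2$ orthonormal columns that are orthogonal to the columns of $x_0$. Make the affine substitution

$$x=x_0+\theta P\,[\xi\ \ \eta],\qquad z=z_0+\theta^2M^{-1}(E_0+\zeta),$$

where $\xi$ and $\eta$ have $k/2$ columns each. Then $w/\theta^2$ is a polynomial equal to $E_0+\zeta+\mathcal B(\xi,\eta)+O(\theta^2)$, where $\mathcal B$ is the strictly upper part of $[\xi\ \eta]^T[\xi\ \eta]$. Its bilinear part is $\xi^T\eta$, placed in the chosen block. Lemmas 6 and 7 finish the proof as before. ∎

### C. Sparse inputs

Fix arbitrary sparsity patterns for matrices $x$ and $y$ with the same number of rows. Let $\mathcal B(x,y)=x^Ty$ be the product restricted to these patterns, with $N\ge1$ structurally nonzero outputs. Consider the inputs $A=\binom xI$ and $B=\binom yz$, where $z$ has the output pattern. Let $s$ be the total number of their structurally nonzero entries.

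**Theorem 12.** *If $\kappa$-MAD on these inputs has a randomized algorithm of cost $T$, then $\underline R(\mathcal B)=O\big((T+s)\,\kappa^2\log^2(2N)\big)$.*

*Proof.* Let $S\subseteq\mathbb R^N$ be a subspace of dimension $D\ge1$. Apply John's theorem [23] to the symmetric convex hull of the coordinate functionals restricted to $S$. It gives an inner product on $S$ and a random index $J$ with these properties:

- coordinate $j$ is represented by a vector $b_j\in S$ of length at most $1$;
- $b_J$ always has length $1$, and $\mathbb E\,b_Jb_J^T=I_S/D$.

Extend the inner product to $\mathbb R^N$ by declaring a complement of $S$ to be orthogonal. Give the complement so large a scale that every coordinate functional has norm at most $2$. We apply Lemma 5 in orthonormal coordinates for this inner product.

Set $z=w-\mathcal B(x,y)$ and $v=6\kappa L\,b_J$. With probability at least $0.99$, every original coordinate of $G$ has magnitude at most $2L$. Coordinate $J$ of $v$ equals $6\kappa L$. Testing the returned dot product against $2L\varepsilon$ thus gives a detector of cost $O(T+s)$.

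Lemma 5 yields $\operatorname{tr}(Q\Pi_S)\ge D/(6\kappa L)^2$, where $\Pi_S$ projects onto $S$. Hence

$$\dim(S\cap\ker H)\le D\big(1-(6\kappa L)^{-2}\big).$$

The substitution from Theorem 8 gives $\underline R(H\circ\mathcal B)=O(T+s)$.

Start with $S=\mathbb R^N$ and repeatedly replace $S$ by $S\cap\ker H$. After $O(\kappa^2L^2\log 2N)$ rounds we reach $S=0$. The maps $H\circ\mathcal B$ collected along the way then determine $\mathcal B$ linearly. The claim follows from (F1). ∎

## VI. Application to MIPS

Now $B$ is fixed, and the algorithm may depend on it in any way. This permits unlimited preprocessing and storage. The only input is a query $a\in\mathbb R^d$.

Ahle et al. [5] answer $\kappa$-approximate queries in $\tilde O(d+nd/\kappa^2)$ operations. We show that this is optimal for $d\ge n$, up to logarithmic factors and the cost of reading the query. The last step counts parameters, as in Winograd's bound for exact matrix–vector products with preprocessing [24].

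**Theorem 13.** *Let $d\ge2$ and $k=\min\{n,\lfloor d/2\rfloor\}$. There is a matrix $B\in\mathbb R^{d\times n}$ such that every randomized query algorithm for $\kappa$-approximate MIPS on $B$ has cost $T$ with*

$$T+d=\Omega\Big(\frac{kd}{\kappa^2\log 2k}\Big).$$

*Proof.* Let $X\in\mathbb R^{(d-k)\times k}$ have entries that are algebraically independent over $\mathbb Q$. Take $B=\binom X{I_k}$, padded with zero columns, and the queries $\iota(x,w)=(x,\ w-X^Tx)$. The first $k$ dot products form the vector $w$.

The detector of Theorem 8 and Lemma 5, with $N=k$, give a Hessian $H$ of rank $r\ge k/(3\kappa L)^2$. Put $\varepsilon=\sigma^q$ and

$$h_\sigma(\xi,\zeta)=\hat F\big(x_0+\varepsilon\xi,\ E_0+\zeta+X^T\xi,\ \sigma\big).$$

The corresponding query is $(x_0+\varepsilon\xi,\ \varepsilon(E_0+\zeta)-X^Tx_0)$. Each of its coordinates is an affine function of a single variable.

Make the Taylor replacement from Lemma 6. For small $\sigma>0$, the matrix $\nabla^2h_\sigma(0)$ is then the Hessian at the origin of a program with $O(T+d)$ instructions $+,-,\times$ and $O(T+d)$ real constants.

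There are finitely many shapes of such programs. For each shape, the Hessian is a polynomial map of the constants, with integer coefficients. All these Hessians therefore lie in an algebraic set of dimension $O(T+d)$ defined over $\mathbb Q$. So does their limit $\nabla^2h_0(0)$, which contains the blocks $H$ and $HX^T$.

Consequently, the entries of $H$ and $HX^T$ generate a field $\mathbb K$ of transcendence degree $O(T+d)$ over $\mathbb Q$. Each of the $d-k$ columns of $X^T$ satisfies $r$ independent linear equations over $\mathbb K$. Comparing transcendence degrees gives

$$k(d-k)\le O(T+d)+(k-r)(d-k).$$

Thus $T+d=\Omega(r(d-k))=\Omega(rd)$. ∎
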